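\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{P_{\mathcal{X}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title{Pairwise Ranking with Curved Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pairwise ranking rule need not come from a scoring function. Fast learning rates for such rules are proved under a Tsybakov noise condition with exponent $q$. We ask which exponents are compatible with a given smooth Bayes rule when each object carries its own real label. The answer depends on the rotational curvature of the decision boundary. A flat boundary admits every exponent, curvature of rank one forces $q\le2$, and curvature of rank at least two admits exactly the exponents $q\le1$. In dimension $d\ge3$, this last conclusion holds for an open dense set of rules in the pairwise Gaussian kernel space. It follows that a smooth nondegenerate Bayes rule with $q>2$ and connected indifference sets is given by a scoring function. Curvature also yields the margin-noise condition, with sharp exponents. No regularity of the conditional distribution of the labels is assumed.
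\end{abstract}

\section{Introduction}\label{sec:intro}

In pairwise ranking, one predicts which of two objects has the larger label. Let $\X\subset\R^d$ be compact, let $P$ be a distribution on $\X\times\R$ with marginal $\PX$, and let $(X,Y)$, $(X',Y')$ be independent draws from $P$. A \emph{ranking rule} $f:\X^2\to\R$ has risk
\[
\mathcal R(f):=\mathbb P\big(Y>Y',\,f(X,X')<0\big)+\mathbb P\big(Y<Y',\,f(X,X')\ge0\big).
\]
Fix a version $\mu_x$ of the law of $Y$ given $X=x$. Let $\eta_+(x,x')$ and $\eta_-(x,x')$ be the conditional probabilities of $Y>Y'$ and $Y<Y'$, and put
\begin{equation}\label{eq:eta}
\eta(x,x'):=\eta_+(x,x')-\eta_-(x,x')=\iint\sgn(y-y')\,d\mu_x(y)\,d\mu_{x'}(y'),
\end{equation}
with $\sgn0=0$. We call any function of this form a \emph{comparison function}. The excess risk of $f$ over the best measurable rule is
\begin{equation}\label{eq:excess}
\mathcal E(f)=\int_{\{\eta>0,\,f<0\}\cup\{\eta<0,\,f\ge0\}}|\eta|\,d\PX^2,
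\end{equation}
and $f$ is a \emph{Bayes rule} if $\mathcal E(f)=0$.

The sign of $\eta$ can contain cycles, so a Bayes rule need not have the form $s(x)-s(x')$. Lei and Shi \cite{LS} therefore learn it in the reproducing kernel Hilbert space $\mathcal H_{K^\sigma}$ of the pairwise Gaussian kernel
\[
K^\sigma\big((x,x'),(u,u')\big):=\tfrac12e^{-\|(x,x')-(u,u')\|^2/\sigma^2}-\tfrac12e^{-\|(x',x)-(u,u')\|^2/\sigma^2},
\]
whose elements are smooth skew-symmetric functions. Their rates rest on two conditions adapted from binary classification. The noise condition $\mathbf{TN}(q)$ and the margin-noise condition $\mathbf{MN}(\beta)$ require, respectively, that for all $t>0$
\begin{equation}\label{eq:noise}
\PX^2(|\eta|\le t)\le C_*t^q
\qquad\text{and}\qquad
\int_{\{\Delta<t\}}|\eta|\,d\PX^2\le C_{**}t^\beta .
\end{equation}
Here $\Delta(w)$ is the distance from $w\in\X^2$ to the set where $\sgn\eta$ differs from $\sgn\eta(w)$, and $\Delta(w)=0$ if $\eta(w)=0$. The condition $\mathbf{TN}(\infty)$ means that $|\eta|$ is bounded away from zero almost everywhere.

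In classification, the shape of the decision boundary says nothing about the noise, since any boundary can be labeled without error. In ranking, $\eta$ must have the form \eqref{eq:eta}. This leads to the question of the present paper: \emph{given a ranking rule, how little noise can a distribution have if that rule is its Bayes rule?} In particular, can a smooth rule be more general than a score and still have a large exponent $q$? The answers are governed by an integer $\kappa$, the rank of the rotational curvature of the boundary.

\begin{itemize}
\item We prove an inequality, valid for all conditional distributions, which shows that $\eta$ is small on average near a curved piece of an optimal boundary (Theorem \ref{thm:main}). It gives $\mathbf{MN}(\beta)$ with critical exponent $3/2$ for $\kappa=1$ and $2$ for $\kappa\ge2$. The exponents in the inequality are sharp.
\item We show that the attainable noise exponents form the interval $[0,\infty]$ for flat boundaries and exactly $[0,1]$ when $\kappa\ge2$ somewhere (Theorem \ref{thm:exponents}). For $d\ge3$, the interval is $[0,1]$ for a generic element of $\mathcal H_{K^\sigma}$ (Theorem \ref{thm:gauss}).
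\item We show that low noise forces a scoring function: infinitesimally when $q>1$, and exactly when $q>2$ (Theorem \ref{thm:score}).
\end{itemize}

One case is not fully settled. If the largest rank is one, we only locate the critical noise exponent in $[1,2]$. All our upper bounds remain valid when the labels depend on a shared random query, and in that model we show that the value $2$ cannot be lowered.

Section \ref{sec:main} states the results and Section \ref{sec:related} relates them to earlier work. Section \ref{sec:proof} proves the main inequality. Section \ref{sec:derive} derives the noise exponents and the scoring functions, and closes with examples showing sharpness.

\section{Main Results}\label{sec:main}

The following assumption is in force throughout. It concerns only the inputs.

\begin{assumption}\label{ass:density}
The interior $\X^\circ$ of $\X$ is nonempty, and $\PX$ has a Lebesgue density $p$ that lies between two positive constants on $\X$.
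\end{assumption}

A \emph{smooth rule} is a function $f\in C^\infty(\Omega^2)$ with $f(x,x')=-f(x',x)$, where $\Omega\supset\X$ is open.

\begin{definition}
A zero $w$ of a smooth rule $f$ is \emph{transverse} if $\nabla_xf(w)\ne0$ and $\nabla_{x'}f(w)\ne0$. Its \emph{curvature rank} $\kappa(w)$ is the rank of the bilinear form
\begin{equation}\label{eq:form}
(\xi,\xi')\mapsto\sum_{i,j}\partial_{x_i}\partial_{x'_j}f(w)\,\xi_i\xi'_j,
\qquad \xi\perp\nabla_xf(w),\quad \xi'\perp\nabla_{x'}f(w).
\end{equation}
The rule is \emph{regular} if all its zeros in $\Omega^2$ are transverse.
\end{definition}

The rank $\kappa$ is unchanged if $f$ is multiplied by a nonvanishing smooth function, or if coordinates are changed separately in $x$ and $x'$. It is thus a property of the boundary $\{f=0\}$. It vanishes for $f(x,x')=s(x)-s(x')$, however nonlinear $s$ may be. Row and column elimination shows that, at a transverse zero, the matrix
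\begin{equation}\label{eq:border}
B_f:=\begin{pmatrix}f&(\nabla_{x'}f)^{\top}\\ \nabla_xf&(\partial_{x_i}\partial_{x'_j}f)_{i,j}\end{pmatrix}
\end{equation}
has rank $\kappa+2$.

\begin{example}\label{ex:dice}
Let $k$ be even, and let $\X$ be the simplex of probability vectors on $\{1,\dots,k\}$, so that $d=k-1$. Draw the label of $x$ from $x$. Then $\eta(x,x')=x^\top Sx'$ with $S_{ij}=\sgn(i-j)$, and $S$ is invertible. For $f=\eta$, the matrix $B_f$ represents $S$ in a pair of bases, so it is invertible too. Hence $f$ is regular and $\kappa\equiv k-2$. Rank two therefore occurs already with four labels.
\end{example}

For $0<t\le1/2$, define
\[
r_0(t):=1,\quad r_1(t):=t^{1/2}\log(1/t),\quad r_2(t):=t\log^2(1/t),\quad r_\kappa(t):=t\ \ (\kappa\ge3).
\]

\begin{theorem}\label{thm:main}
Let $w_0\in\X^2$ be a transverse zero of a smooth rule $f$, with curvature rank $\kappa$. There are a neighborhood $N$ of $w_0$ and a constant $C$, depending only on $f$, $w_0$ and $\sup p$, such that for every conditional distribution of the labels and all $0<t\le1/2$,
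\begin{equation}\label{eq:main}
\int_{N\cap\{|f|\le t\}}|\eta|\,d\PX^2\le C\big(t\,r_\kappa(t)+\mathcal E(f)\big).
\end{equation}
\end{theorem}

The layer in \eqref{eq:main} has measure of order $t$ when $w_0$ is an interior point. So for a Bayes rule, the mean of $|\eta|$ over the layer is $O(r_\kappa(t))$. Proposition \ref{prop:sharp} shows that the powers of $t$ cannot be raised. The inequality has one consequence for each condition in \eqref{eq:noise}.

\begin{corollary}\label{cor:TN}
Let a smooth rule $f$ have a transverse zero in $(\X^\circ)^2$ of rank $\kappa\ge1$. Let $2/\min\{\kappa,2\}<q<\infty$ and $C_*>0$. There is $c>0$ such that $\mathcal E(f)\ge c$ for every $P$ with marginal $\PX$ that satisfies $\mathbf{TN}(q)$ with constant $C_*$.
\end{corollary}

This corollary assumes nothing about the true Bayes rule. It says that a curved rule is uniformly suboptimal over all low-noise distributions.

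\begin{corollary}\label{cor:MN}
Suppose that $\sgn\eta=\sgn f$ on $\X^2$ for a regular rule $f$, and let $\kappa_*$ be the smallest curvature rank of a zero in $\X^2$. Then $\mathbf{MN}(\beta)$ holds for all $\beta<3/2$ if $\kappa_*=1$, for all $\beta<2$ if $\kappa_*=2$, and for $\beta=2$ if $\kappa_*\ge3$.
\end{corollary}

\begin{remark}
By \cite[Theorem 3]{LS}, under $\mathbf{TN}(q)$ and $\mathbf{MN}(\beta)$ the suitably tuned Gaussian ranking estimator with hinge loss has, at any fixed confidence level, excess risk
\[
O\Big(n^{-\frac{\beta(q+1)}{\beta(q+2)+2d(q+1)}}\log^{2d+1}n\Big)
\]
from $n$ observations. Suppose that only the boundary is known to be regular. Then $q=0$ and the volume bound $\beta=1$ give the exponent $1/(2d+2)$. If $\kappa_*\ge2$, Corollary \ref{cor:MN} improves this to every exponent below $1/(d+2)$, with no assumption on the noise.
\end{remark}

We now turn to the question of the introduction. Let $\mathcal Q(f)$ be the set of all $q\in[0,\infty]$ for which some $P$ with marginal $\PX$ satisfies $\mathbf{TN}(q)$ and has $f$ as a Bayes rule. It is an interval containing $0$.

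\begin{theorem}\label{thm:exponents}
Let $f$ be a regular rule whose largest curvature rank $\kappa^*$ in $\Omega^2$ is attained at a point of $(\X^\circ)^2$.
\begin{enumerate}
\item If $\kappa^*=0$, then $\mathcal Q(f)=[0,\infty]$.
\item If $\kappa^*=1$, then $[0,1]\subset\mathcal Q(f)\subset[0,2]$.
\item If $\kappa^*\ge2$, then $\mathcal Q(f)=[0,1]$.
\end{enumerate}
\end{theorem}

In particular, such a rule admits $q=\infty$ as soon as it admits some $q>2$. The next theorem shows that the third outcome is typical for Gaussian rules. It does not assume regularity.

\begin{theorem}\label{thm:gauss}
Let $d\ge3$ and $\sigma>0$. Then $\mathcal Q(f)=[0,1]$ for all $f$ in an open dense subset of $\mathcal H_{K^\sigma}$.
\end{theorem}

Finally, we describe the rules that do admit large exponents. The \emph{indifference set} of $x\in\X^\circ$ is $L_x:=\{x'\in\X^\circ:f(x,x')=0\}$.

\begin{theorem}\label{thm:score}
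Suppose that $P$ satisfies $\mathbf{TN}(q)$ and has a regular Bayes rule $f$.
\begin{enumerate}
\item If $q>1$, then near each point of $\X^\circ$ there are smooth functions $s$ and $g>0$ with
\begin{equation}\label{eq:inf}
f(x,x')=\tfrac12\big(g(x)+g(x')\big)\big(s(x)-s(x')\big)+O(\|x-x'\|^3).
\end{equation}
\item If $q>2$, then each point of $\X^\circ$ has a neighborhood $U$ with a smooth function $s$ such that $\sgn f(x,x')=\sgn(s(x)-s(x'))$ on $U^2$.
\item If $q>2$, and $\X^\circ$ and all indifference sets are connected, then
\[
\sgn f(x,x')=\sgn\big(s(x)-s(x')\big)\quad\text{on }(\X^\circ)^2,
\]
where $s(x):=\vol\{x'\in\X^\circ:f(x,x')>0\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Example \ref{ex:dice} with $k=4$ satisfies $\mathbf{TN}(1)$ and violates \eqref{eq:inf}, which would force $\kappa=0$ on the diagonal. So the first threshold is exact. The connectedness of the indifference sets cannot be dropped. Indeed, $\sin(2\pi(x_1-x_1'))$ on $[0,1]^d$ has cycles, and it admits $q=\infty$ by Theorem \ref{thm:exponents}.
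\end{remark}

\section{Discussions on Related Work}\label{sec:related}

Fast rates for ranking were first obtained by Cl\'emen\c con, Lugosi and Vayatis \cite{CLV}. Cl\'emen\c con and Robbiano \cite{CR} studied low-noise conditions in the bipartite case, where a Bayes scoring function always exists. General skew-symmetric rules are analyzed in \cite{LS} for Gaussian kernels and in \cite{ZHFWZ} for neural networks. These works take a noise or variance condition as a hypothesis. To our knowledge, its compatibility with the geometry of the Bayes rule has not been studied.

If $\eta$ is Lipschitz and vanishes on a hypersurface, then $q\le1$ for elementary reasons. This happens in the one-dimensional example of \cite[Section 5.5]{LS}. That restriction belongs to the particular distribution, since the same rule $x-x'$ is also optimal for the noiseless labels $Y=X$. Our bounds use only the sign of $\eta$, and they apply to discontinuous $\eta$ and to all labelings at once.

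Comparison functions on finite sets are the subject of the theory of intransitive dice. Every finite tournament is realized by independent labels \cite{MM,Akin}, so on a finite set there is no obstruction of the kind proved here. The closest earlier statement that low noise implies transitivity is Usiskin's \cite{Usiskin}: there is no cycle along which $\eta_+\ge3/4$. It needs a large uniform gap, whereas Theorem \ref{thm:score} needs an exponent and allows any constant $C_*$. The elementary constructions of Lemma \ref{lem:labels} use two devices from this literature. One is to place dice in separate blocks \cite{Akin}. The other is to perturb a fair die orthogonally to the affine functions, as for the balanced dice of \cite{SS}.

The analytic tools are also known. Rotational curvature is due to Phong and Stein \cite{PS}, and Lemma \ref{lem:radon} is the standard $L_2$ estimate for Radon transforms, derived from H\"ormander's theorem \cite{Hormander,Stein}. Lemma \ref{lem:test} is the dyadic argument behind the logarithmic bound for triangular truncation \cite{KP}. Bounding margins by spectral norms goes back to Forster \cite{Forster}. Small margin and discrepancy for grids of points and half-planes, a discrete instance of rank one, were proved in \cite{HHL,ACHS}.

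The closest geometric result is that of Parcet, de la Salle and Tablate \cite{PST}. They show that, near a transverse boundary point, the indicator of a domain is a Schur multiplier on a Schatten class $S_p$ with $1<p\ne2<\infty$ exactly when the boundary is flat. The normal form in Lemma \ref{lem:flat} is theirs. Their theorem concerns the indicator itself and does not distinguish between nonzero ranks. Here the function is unknown apart from its sign, and the issue is how fast it must vanish at the boundary. Finally, the link between Frobenius integrability and utility functions is classical in economics \cite{Debreu}. In Theorem \ref{thm:score}, integrability is deduced from the noise condition.

\section{Proof of the Curvature Inequality}\label{sec:proof}

We integrate $\eta$ against a kernel that has the sign of $f$ and is concentrated near the boundary. If $f$ is a Bayes rule, this integral has no cancellation. Curvature makes the kernel small as an operator, and \eqref{eq:eta} then makes the integral small. Below, $c$ and $C$ denote positive constants that may change from line to line.

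\subsection{Testing a Comparison Function against a Kernel}

\begin{lemma}\label{lem:test}
Let $W:\X^2\to\mathbb C$ be measurable with $|W|\le M$, and suppose that
\[
\Big|\int W(x,x')a(x)b(x')\,d\PX^2\Big|\le\varepsilon\|a\|_{L_2(\PX)}\|b\|_{L_2(\PX)}
\]
for all $a,b$. Then for every comparison function $\eta$ and every integer $m\ge0$,
\[
\Big|\int W\eta\,d\PX^2\Big|\le m\varepsilon+2^{-m}M .
\]
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $Y$, and let $Z$ be uniform on $[0,1]$ and independent of $(X,Y)$. Then $T:=F(Y-)+Z\,(F(Y)-F(Y-))$ is uniform on $[0,1]$. Let $(X',Y',T')$ be an independent copy, so that $T\ne T'$ almost surely. If $Y>Y'$, then $T\ge T'$. If $Y=Y'$, then $T-T'$ is symmetric given $(X,Y,X',Y')$. Therefore
\[
\int W\eta\,d\PX^2=\mathbb E\big[W(X,X')\sgn(T-T')\big].
\]
For a dyadic interval $I\subset[0,1)$, let $I^-$ and $I^+$ be its left and right halves. Unless $T$ and $T'$ lie in the same dyadic interval of length $2^{-m}$, we have almost surely
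\[
\sgn(T-T')=\sum_{l=0}^{m-1}\sum_{|I|=2^{-l}}\big(\mathbf 1_{I^+}(T)\mathbf 1_{I^-}(T')-\mathbf 1_{I^-}(T)\mathbf 1_{I^+}(T')\big).
\]
The exceptional event has probability $2^{-m}$, and the right side vanishes on it. It therefore contributes at most $2^{-m}M$. Put $a_I(x):=\mathbb P(T\in I\mid X=x)$. By independence of the two copies, level $l$ contributes at most
\[
2\varepsilon\sum_{|I|=2^{-l}}\|a_{I^+}\|_{L_2(\PX)}\|a_{I^-}\|_{L_2(\PX)}
\le\varepsilon\sum_{|J|=2^{-l-1}}\int a_J^2\,d\PX\le\varepsilon,
\]
because $a_J^2\le a_J$ and $\sum_Ja_J=1$. Summing over $l$ gives the claim.
\end{proof}

\subsection{Bounding the Oscillatory Kernels}

We use H\"ormander's estimate \cite{Hormander} (see also \cite[Chapter IX]{Stein}) in the following form. We recall the argument to make the dependence on the amplitude explicit.

\begin{lemma}\label{lem:horm}
Let $\Theta(u,v)$ be real and smooth near a point of $\R^n\times\R^n$ at which $(\partial_{u_i}\partial_{v_j}\Theta)$ has rank at least $k$. The point has a neighborhood such that, for all smooth $A$ supported in it and all $\rho>0$,
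\[
\Big|\iint e^{i\rho\Theta(u,v)}A(u,v)a(u)b(v)\,du\,dv\Big|\le C\rho^{-k/2}\|A\|_{C^{k+1}}\|a\|_2\|b\|_2 .
\]
\end{lemma}

\begin{proof}
Choose an invertible $k\times k$ minor and freeze all other coordinates of $u$ and $v$. On a small box, and uniformly in the frozen coordinates, the $v$-gradient of $\Theta(u,v)-\Theta(\tilde u,v)$ has length at least $c\|u-\tilde u\|$. Its higher $v$-derivatives are $O(\|u-\tilde u\|)$. Let $\mathcal T$ be the resulting operator on $L_2(\R^k)$. After $k+1$ integrations by parts, the kernel of $\mathcal T\mathcal T^*$ is bounded by $C\|A\|_{C^{k+1}}^2(1+\rho\|u-\tilde u\|)^{-k-1}$. Schur's test gives $\|\mathcal T\|\le C\rho^{-k/2}\|A\|_{C^{k+1}}$. Now integrate over the bounded range of the frozen coordinates and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:radon}
Let $w_0$ be a transverse zero of $f$ of rank $\kappa$. There is $\chi\in C_c^\infty(\Omega^2)$, with $0\le\chi\le1$ and $\chi=1$ near $w_0$, such that the following holds. For all $\rho>0$ and all smooth $h$ supported in $[1/2,2]$, the kernel
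\[
W_{\rho,h}(x,x'):=\chi(x,x')\,\rho\int h(\tau)e^{i\rho\tau f(x,x')}\,d\tau
\]
has operator norm at most $C\rho^{-\kappa/2}\|h\|_{C^{\kappa+3}}$ on $L_2(\R^d)$.
\end{lemma}

\begin{proof}
Consider the phase $\Theta((z,x),(z',x')):=zz'f(x,x')$ with $z,z'\in\R$. At $z=z'=1$ and $(x,x')=w_0$, its mixed Hessian is the matrix \eqref{eq:border}, which has rank $\kappa+2$.

First let $h$ be supported in $[1-\delta,1+\delta]$. Fix a smooth $\gamma$ supported in the same interval with $\int\gamma=1$, and put $A:=\chi(x,x')\,z\gamma(z)\,h(zz')$. If $\delta$ and the support of $\chi$ are small, Lemma \ref{lem:horm} applies to $A$ with $k=\kappa+2$. The substitution $\tau=zz'$ gives
\[
\rho\iint e^{i\rho\Theta}A\,dz'\,dz=W_{\rho,h}(x,x').
\]
Testing against $a(x)\mathbf 1_{[0,2]}(z)$ and $b(x')\mathbf 1_{[0,2]}(z')$ bounds the norm by $C\rho\cdot\rho^{-(\kappa+2)/2}\|h\|_{C^{\kappa+3}}$.

A fixed finite partition of unity splits a general $h$ into pieces supported in intervals $\tau_i[1-\delta,1+\delta]$ with $\tau_i\in[1/2,2]$. Rescaling $\tau$ and $\rho$ reduces each piece to the case just treated.
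\end{proof}

\subsection{Summing over Frequencies}

Let $\psi(z):=ze^{-z^2/2}$. We need two properties of this function. It has the sign of $z$, and its sine transform vanishes linearly at the origin.

\begin{proposition}\label{prop:signed}
Let $\kappa\ge1$, and let $\chi$ be as in Lemma \ref{lem:radon}. For every comparison function $\eta$ and all $0<t\le1/2$,
\[
\Big|\int\chi\,\psi(f/t)\,\eta\,d\PX^2\Big|\le Ct\,r_\kappa(t).
\]
\end{proposition}

\begin{proof}
Since $\psi$ is its own sine transform,
\[
t^{-1}\psi(f/t)=\sqrt{2/\pi}\int_0^\infty\psi(t\tau)\sin(\tau f)\,d\tau .
\]
Choose a smooth $\zeta\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\zeta(2^{-j}\tau)=1$ for $\tau>0$. Put $h_j(\tau):=\psi(2^jt\tau)\zeta(\tau)$. The terms with $j<0$ involve only $\tau\le1$, where $|\psi(t\tau)|\le t$. Hence
\[
t^{-1}\chi\,\psi(f/t)=\sqrt{2/\pi}\,\sum_{j\ge0}\operatorname{Im}W_{2^j,h_j}+O(t),
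\]
and the series converges uniformly for fixed $t$. As $\psi$ is a Schwartz function vanishing at $0$,
\[
\|h_j\|_{C^{\kappa+3}}\le C\epsilon_j,\qquad \epsilon_j:=\min\{2^jt,(2^jt)^{-1}\}.
\]
We have $\|ap\|_2^2\le\sup p\cdot\|a\|^2_{L_2(\PX)}$. So by Lemma \ref{lem:radon}, the kernel $W_{2^j,h_j}$ satisfies the hypotheses of Lemma \ref{lem:test} with $\varepsilon=C\epsilon_j2^{-j\kappa/2}$ and $M=C\epsilon_j2^j$. Taking $m=(\kappa+1)j$ there, we obtain
\[
t^{-1}\Big|\int\chi\,\psi(f/t)\,\eta\,d\PX^2\Big|\le Ct+C\sum_{j\ge0}(1+j)\,2^{-j\kappa/2}\epsilon_j .
\]
The terms with $2^j>1/t$ sum to $O(t^{\kappa/2}\log(1/t))$. The remaining terms sum to
\[
t\sum_{1\le2^j\le1/t}(1+j)\,2^{j(1-\kappa/2)}.
\]
Both quantities are $O(r_\kappa(t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N$ be a small ball around $w_0$ on which $\chi=1$ and $f$ is one of the coordinates of a smooth chart. Then $N\cap\{|f|\le t\}$ has volume $O(t)$. This settles $\kappa=0$ and shows that $N\cap\{f=0\}$ is null.

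Let $\kappa\ge1$, and put $\Psi(z):=\sum_{i\ge0}\psi(2^iz)$. This function is bounded and has the sign of $z$. Moreover $|\Psi(z)|\ge c$ for $0<|z|\le1$, because some $2^i|z|$ lies in $(1/2,1]$. Hence
\begin{align*}
c\int_{N\cap\{|f|\le t\}}|\eta|\,d\PX^2
&\le\int\chi\,|\Psi(f/t)\,\eta|\,d\PX^2\\
&=\int\chi\,\Psi(f/t)\,\eta\,d\PX^2+2\int_{\{f\eta<0\}}\chi\,|\Psi(f/t)\,\eta|\,d\PX^2 .
\end{align*}
By Proposition \ref{prop:signed}, the first term is at most $C\sum_{i\ge0}2^{-i}t\,r_\kappa(2^{-i}t)\le Ct\,r_\kappa(t)$. By \eqref{eq:excess}, the second is at most $C\mathcal E(f)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:TN}]
At an interior transverse zero, $\PX^2(N\cap\{|f|\le t\})\ge2c_1t$ for some $c_1>0$ and all small $t$. By $\mathbf{TN}(q)$, the set where $|\eta|\le(c_1t/C_*)^{1/q}$ has measure at most $c_1t$. Thus \eqref{eq:main} gives
\[
c_1t\,(c_1t/C_*)^{1/q}\le Ct\,r_\kappa(t)+C\mathcal E(f).
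\]
The assumption on $q$ implies $r_\kappa(t)=o(t^{1/q})$. Fix $t$ so small that the first term on the right is at most half of the left side. This choice does not depend on the labels, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:MN}]
Here $\mathcal E(f)=0$. Cover the compact set of zeros in $\X^2$ by finitely many neighborhoods from Theorem \ref{thm:main}. On the rest of $\X^2$, $|f|$ is bounded away from zero. So $\int_{\{|f|\le t\}}|\eta|\,d\PX^2\le Ct\,r_{\kappa_*}(t)$ for small $t$. If $\eta(w)\neq0$ and $\Delta(w)<t$, there is $w'\in\X^2$ within distance $t$ at which $f$ has a different sign. Since $f$ is Lipschitz on $\X^2$, we get $|f(w)|\le|f(w)-f(w')|\le Ct$. This proves $\mathbf{MN}(\beta)$ for small $t$, and enlarging $C_{**}$ covers all other $t$.
\end{proof}

\section{Deriving the Noise Exponents of Smooth Ranking Rules}\label{sec:derive}

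Corollary \ref{cor:TN} supplies the upper bounds on $q$. We first construct labels that give the lower bounds. We then treat Gaussian rules and scoring functions.

\subsection{Constructing the Labels}

Let $\mathcal V$ be the set of positive multiples of comparison functions on $\X^2$.

\begin{lemma}\label{lem:labels}
The following statements hold.
\begin{enumerate}
\item If $\eta_1,\eta_2,\dots$ are comparison functions and $(\pi_k)$ is a probability vector, then $\sum_k\pi_k^2\eta_k$ is a comparison function.
\item $\mathcal V$ is a linear space. It contains $\sgn(s(x)-s(x'))$ for every measurable $s$.
\item If $a,b:\X\to[-1,1]$ are measurable, then $\frac1{64}\big(a(x)b(x')-b(x)a(x')\big)$ is a comparison function.
\item $\mathcal V$ contains every smooth rule.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) After an increasing transformation, the label $Y_k$ that realizes $\eta_k$ lies in $(0,1)$. Draw an index $I$ with law $(\pi_k)$, independently of everything else, and use the label $I+Y_I$. For two objects, the event $I\ne I'$ contributes $\mathbb E\sgn(I-I')=0$. The event $I=I'=k$ contributes $\pi_k^2\eta_k$.

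(2) Reflecting the labels negates $\eta$, and (1) with $\pi_k\propto\sqrt{c_k}$ realizes a positive multiple of $c_1\eta_1+c_2\eta_2$ for $c_1,c_2>0$. The label $Y=s(X)$ gives the second claim.

(3) Regard \eqref{eq:eta} as a skew-symmetric bilinear form $\omega$ on signed measures on $\{1,2,3,4\}$. Put
\[
e=(1,1,1,1),\qquad u=(-1,3,-3,1),\qquad v=(1,-1,-1,1).
\]
Direct calculation gives $\omega(u,e)=\omega(v,e)=0$ and $\omega(u,v)=4$. The probability vectors $\mu_x:=\frac14e+\frac1{16}(a(x)u+b(x)v)$ therefore have the required comparison function.

(4) Multiply $f$ by a compactly supported smooth cutoff equal to one on $\X^2$, and expand in a Fourier series on a large cube. On $\X^2$ this gives $f(x,x')=\sum_{k,l}c_{kl}e_k(x)e_l(x')$, where the $e_k$ are real trigonometric functions bounded by one. The coefficients decay faster than any power, so $\sum|c_{kl}|^{1/2}<\infty$. By skew-symmetry,
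\[
f(x,x')=\tfrac12\sum_{k,l}c_{kl}\big(e_k(x)e_l(x')-e_l(x)e_k(x')\big).
\]
Apply (3) with $a=\sgn(c_{kl})e_k$ and $b=e_l$, and then (1) with $\pi_{kl}\propto|c_{kl}|^{1/2}$.
\end{proof}

\subsection{Noise Exponents of Regular Rules}

For flat boundaries we need the normal form of \cite[Theorem 1.4 and Section 1.6]{PST}. We include the short proof in the smooth case.

\begin{lemma}\label{lem:flat}
Suppose that $\kappa=0$ at all zeros near a transverse zero $w_0=(x_0,x_0')$. Then $\sgn f(x,x')=\sgn(u(x)-v(x'))$ on a neighborhood $U\times V$ of $w_0$, where $u$ and $v$ are smooth with nonvanishing gradients. If $x_0=x_0'$, one can take $U=V$ and $u=v$.
\end{lemma}

\begin{proof}
Write $x=(\bar x,x_d)$ in coordinates for which $\partial_{x_d}f(w_0)>0$. Near $w_0$, the function $f$ is a positive smooth multiple of $x_d-G(\bar x,x')$, where $\nabla_{x'}G\ne0$. Choose coordinates in $x'$ such that $G(\bar x_0,x')=x_1'$. The condition $\kappa=0$ says that $\partial_{x_i}\nabla_{x'}G$ is parallel to $\nabla_{x'}G$ for each $i<d$. So the unit vector $\nabla_{x'}G/\|\nabla_{x'}G\|$ does not depend on $\bar x$, and it equals the first basis vector. Thus $G=G(\bar x,x_1')$ with $\partial_{x_1'}G>0$. Put $v(x'):=x_1'$, and define $u$ implicitly by $x_d=G(\bar x,u(x))$. If $x_0=x'_0$, shrink the neighborhoods so that $U=V$. Then $f(x,x)=0$ gives $u=v$.
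\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponents}]
By Lemma \ref{lem:labels}, $\eta=cf$ is a comparison function for some $c>0$. Regularity and compactness give $\PX^2(|f|\le t)\le Ct$, so $1\in\mathcal Q(f)$. Together with Corollary \ref{cor:TN}, this proves the second and third statements.

Let $\kappa^*=0$. Every point of $\X^2$ has an open neighborhood $U\times V$, with $U=V$ or $U\cap V=\emptyset$, on which $\sgn f(x,x')=\sgn(s(x)-s(x'))$ for a measurable $s$ on $U\cup V$. At a zero of $f$ this follows from Lemma \ref{lem:flat}. Elsewhere, take $s$ constant on each of $U$ and $V$.

For measurable $A\subset U\cup V$, let $s_A$ equal $e^s$ on $A$ and $0$ off $A$. Then
\begin{align*}
S_A(x,x')&:=\mathbf 1_A(x)\mathbf 1_A(x')\sgn(s(x)-s(x'))\\
&\phantom{:}=\sgn(s_A(x)-s_A(x'))-\sgn(\mathbf 1_A(x)-\mathbf 1_A(x')),
\end{align*}
so $S_A\in\mathcal V$. The function $\mathbf 1_{(U\times V)\cup(V\times U)}\sgn f$ equals $S_U$ if $U=V$, and $S_{U\cup V}-S_U-S_V$ otherwise. Hence it belongs to $\mathcal V$ too. Summing over a finite cover of $\X^2$, we find an element of $\mathcal V$ that has the sign of $f$ and has modulus at least one off the null set $\{f=0\}$. Therefore $\infty\in\mathcal Q(f)$.
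\end{proof}

\subsection{Generic Rules in the Pairwise Gaussian Kernel Space}

We use standard facts about Gaussian spaces \cite[Sections 4.3 and 4.4]{SC}. Since $\X^\circ\ne\emptyset$, each element of $\mathcal H_{K^\sigma}$ extends uniquely to an analytic skew-symmetric function on $\R^{2d}$. The Hilbert norm controls every $C^k$ norm of the extension. The space contains the product of
\[
\varphi(x,x'):=\exp\big(-(\|x\|^2+\|x'\|^2)/\sigma^2\big)
\]
with any skew-symmetric polynomial.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We find one open dense set on which $\mathcal Q(f)\subset[0,1]$, and another on which $1\in\mathcal Q(f)$. Their intersection is the required set.

Fix $x_0\in\X^\circ$, and let $D(f)$ be the leading $4\times4$ minor of $B_f(x_0,x_0)$. This is a continuous polynomial on $\mathcal H_{K^\sigma}$. It is nonzero at
\[
f=\varphi\cdot(z_3-z_3'+z_1z_2'-z_2z_1'),\qquad z=x-x_0,\quad z'=x'-x_0,
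\]
because this rule has curvature rank two at $(x_0,x_0)$ as a function of the first three coordinates of each argument. Hence $\{D\ne0\}$ is open and dense. If $D(f)\ne0$, then $(x_0,x_0)$ is a transverse zero with $\kappa\ge2$, and Corollary \ref{cor:TN} gives $\mathcal Q(f)\subset[0,1]$.

For the second set, define
\[
F_f(x,r,e):=\int_0^1e\cdot\nabla_xf(x+\tau re,x)\,d\tau
\]
on $\R^d\times\R\times\mathbb S^{d-1}$, so that $f(x+re,x)=rF_f(x,r,e)$. Let $R$ be the diameter of $\X$, and put $\mathcal K:=\X\times[0,R]\times\mathbb S^{d-1}$. Let $\mathcal G$ consist of all $f$ for which $F_f$ and its differential have no common zero on $\mathcal K$. This set is open by compactness.

Adding $\varphi(x,x')\,\xi\cdot(x-x')$ to $f$, with $\xi\in\R^d$, adds $\varphi(x+re,x)\,\xi\cdot e$ to $F_f$. The $\xi$-gradient of this term never vanishes. By the parametric transversality theorem \cite[Chapter 2]{GP}, zero is a regular value of the perturbed function for almost every $\xi$. So $\mathcal G$ is dense.

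For $f\in\mathcal G$, the set $\{|F_f|\le\delta\}\cap\mathcal K$ has $dx\,dr\,de$-measure at most $C\delta$ for all $\delta>0$. Use polar coordinates and split the range of $r$ into the intervals $(2^{-j-1}R,2^{-j}R]$. Since $d\ge3$,
\[
\PX^2(|f|\le t)\le C\sum_{j\ge0}2^{-j(d-1)}\,2^jt\le Ct .
\]
Lemma \ref{lem:labels}(4) now gives $1\in\mathcal Q(f)$.
\end{proof}

\subsection{From Low Noise to Scoring Functions}

\begin{proof}[Proof of Theorem \ref{thm:score}]
(1) Put $\theta_i(x):=(\partial_{x_i}f)(x,x)$ and $\theta:=\sum_i\theta_i\,dx_i$. This form does not vanish, by regularity. On the diagonal, skew-symmetry gives $\nabla_{x'}f=-\nabla_xf$ and $\partial_{x_i}\partial_{x'_j}f=-\partial_{x_j}\partial_{x'_i}f$. So there \eqref{eq:form} is an alternating form on $\ker\theta$, and its rank is even. Corollary \ref{cor:TN} excludes ranks two and higher, so the form is zero. Since
\[
\partial_j\theta_i-\partial_i\theta_j=2(\partial_{x_i}\partial_{x'_j}f)(x,x),
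\]
this says that $d\theta$ vanishes on $\ker\theta$. By the Frobenius theorem, $\theta=g\,ds$ locally, with $g>0$.

Let $E$ be the difference between $f$ and the main term of \eqref{eq:inf}. It is smooth and skew-symmetric, and its gradient vanishes on the diagonal. Hence $z\mapsto E(x+z,x-z)$ is odd with zero gradient at $0$, and so it is $O(\|z\|^3)$, locally uniformly in $x$.

(2) By Corollary \ref{cor:TN}, $\kappa=0$ at every zero in $(\X^\circ)^2$. Apply Lemma \ref{lem:flat} on the diagonal.

(3) In this part $x,y,z$ denote points of $\X^\circ$, and all sets are subsets of $\X^\circ$. Each $L_x$ is a closed, connected, embedded hypersurface containing $x$.

We first show that two indifference sets are equal or disjoint. Fix $y$. For $x\in L_y$ we have $y\in L_x$. In the normal form of Lemma \ref{lem:flat} at $(x,y)$, the tangent space $T_yL_x$ is $\ker dv(y)$. So it is locally constant as a function of $x\in L_y$. As $L_y$ is connected and contains $y$, we get $T_yL_x=T_yL_y$ whenever $y\in L_x$.

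Near a given point $y_0$, part (2) provides a local score $s_0$ with $T_yL_y=\ker ds_0(y)$. Thus $s_0$ is locally constant on any $L_x$ through $y_0$. Every such $L_x$ therefore coincides with $\{s_0=s_0(y_0)\}$ near $y_0$. The intersection of two indifference sets is then open and closed in each of them, which proves the claim. In particular, $f(x,y)=0$ if and only if $L_x=L_y$.

Put $A_x:=\{z:f(x,z)>0\}$, so that $s(x)=\vol A_x$. Suppose that $f(x,y)=0$. For $z\notin L_x$, the function $f(z,\cdot)$ has no zero on the connected set $L_x$, so it has the same sign at $x$ and $y$. Hence $A_x=A_y$ and $s(x)=s(y)$.

Now suppose that $f(x,y)>0$, and put $H_y:=\{z:f(y,z)\ge0\}$. This set is connected. Indeed, if it were a disjoint union of closed sets $H'\supset L_y$ and $H''\ne\emptyset$, then $H''$ and $H'\cup\{f(y,\cdot)\le0\}$ would disconnect $\X^\circ$. The function $f(y,\cdot)$ has no zero on $L_x$ and is negative at $x$, so $L_x\cap H_y=\emptyset$. Thus $f(x,\cdot)$ has no zero on $H_y$, and it is positive at $y$. We conclude that
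\[
A_y\subset H_y\subset A_x .
\]
The open set $A_x\setminus H_y$ is nonempty, since otherwise $A_x=H_y$ would be open and closed, contain $y$ and omit $x$. Hence $s(x)>s(y)$. The case $f(x,y)<0$ follows by skew-symmetry.
\end{proof}

\subsection{Sharpness and Comparison with Query-Dependent Labels}

\begin{proposition}\label{prop:sharp}
For each $\kappa\ge0$ there are a distribution, a regular Bayes rule $f$ and an interior zero of rank $\kappa$ such that, for every neighborhood $N$ of that zero and all small $t$,
\[
\int_{N\cap\{|f|\le t\}}|\eta|\,d\PX^2\ge c\,t^{1+\min\{\kappa,2\}/2}.
\]
\end{proposition}

\begin{proof}
For $\kappa=0$, take $Y=X_1$ and $f=x_1-x_1'$. For $\kappa\ge2$, the comparison function $\eta=cf$ of Lemma \ref{lem:labels} works for any regular rule with an interior zero of that rank, such as $x_{\kappa+1}-x'_{\kappa+1}+\sum_{i\le\kappa}(x_i-x_i')^3$.

For $\kappa=1$, let $\X=[-1,1]^2$ and
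\[
f(x,x'):=x_2-x_2'+G(x_1-x_1'),\qquad G(z):=z(z^2-1)^2 .
\]
Since $G''(1)=8$, the zero $((\frac12,0),(-\frac12,0))$ has rank one. By Lemma \ref{lem:labels},
\[
\eta:=c\big(f+\sgn(x_1-x_1')+\sgn(x_2-x_2')\big)
\]
is a comparison function for some $c>0$. Because $zG(z)\ge0$, the sum of the two signs is never opposite in sign to $f$. So $f$ is a Bayes rule. For small $t$, the conditions $0<x_2-x_2'<t/2$ and $|x_1-x_1'-1|<\sqrt t/4$ imply $0<f\le t$ and $\eta\ge2c$. They define a subset of $N$ whose measure is of order $t^{3/2}$.
\end{proof}

Finally, we allow the two labels to depend on a common random query, which is independent of the inputs and is not seen by the rule. The two objects are independent given the query. Then $\eta$ is a mixture of comparison functions, and \eqref{eq:excess} still holds. Lemma \ref{lem:test} passes to mixtures by averaging, and it is the only place where our upper bounds use \eqref{eq:eta}. Theorems \ref{thm:main}--\ref{thm:score} therefore remain true in this model. Here the threshold $2$ in Theorems \ref{thm:exponents} and \ref{thm:score} cannot be lowered.

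\begin{proposition}\label{prop:query}
Let $d\ge2$, $\X=[0,1]^d$ and $f(x,x'):=x_2-x_2'+(x_1-x_1')^3$. This rule is regular, has $\kappa^*=1$ and connected indifference sets, and has cycles in every open set. For each $q<2$, it is a Bayes rule for a mixture of comparison functions that satisfies $\mathbf{TN}(q)$.
\end{proposition}

\begin{proof}
We have $\partial_{x_2}f=1=-\partial_{x_2'}f$. The rank is one at zeros with $x_1\ne x_1'$ and zero at the others. Each indifference set is the product of a monotone graph and a cube, so it is connected. Moreover,
\[
f(x,x')+f(x',x'')+f(x'',x)=3(x_1-x_1')(x_1'-x_1'')(x_1''-x_1).
\]
Choose nearby first coordinates that make the right side positive, and nearby second coordinates that make the three terms on the left equal. This gives a cycle.

Let $1/2<\alpha<1$. For a constant $c_\alpha>0$,
\begin{equation}\label{eq:power}
\sgn(f)|f|^\alpha=c_\alpha\int_0^\infty\rho^{-1-\alpha}\sin(\rho f)\,d\rho .
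\end{equation}
The integral over $\rho\le1$ is a smooth rule, so it lies in $\mathcal V$. For $\rho\ge1$, fix an even smooth cutoff $\gamma$ equal to one on $[-1,1]$, and write
\[
\gamma(z)e^{i\rho z^3}=\int m_\rho(\xi)e^{i\xi z}\,d\xi .
\]
The function $m_\rho$ is real, because $z\mapsto-z$ conjugates the left side. Plancherel's theorem gives $\int(\rho^2+\xi^2)\,m_\rho(\xi)^2\,d\xi\le C\rho^2$. By the Cauchy--Schwarz inequality, $\|m_\rho\|_1\le C\rho^{1/2}$. On $\X^2$ we have
\[
\sin(\rho f)=\int m_\rho(\xi)\,\sin\big((\xi x_1+\rho x_2)-(\xi x_1'+\rho x_2')\big)\,d\xi .
\]
By the subtraction formula and Lemma \ref{lem:labels}(3), each sine on the right, multiplied by $\pm1/64$, is a comparison function. Since $\int_1^\infty\rho^{-1-\alpha}\rho^{1/2}\,d\rho<\infty$, the function \eqref{eq:power} is an integral of comparison functions against a finite positive measure. Normalizing this measure gives a mixture $\eta=c\,\sgn(f)|f|^\alpha$. It satisfies $\mathbf{TN}(1/\alpha)$, and $1/\alpha$ can be arbitrarily close to $2$.
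\end{proof}

We do not know whether a rule with $\kappa^*=1$ can have $q>1$ without a shared query. By Proposition \ref{prop:query}, a proof that it cannot would have to use a property of \eqref{eq:eta} that is lost under mixing.

\end{document}
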